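\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\def\C{\mathbb C}\def\R{\mathbb R}\def\T{\mathbb T}
\def\eps{\varepsilon}\def\e{\mathrm e}\def\iu{\mathrm i}
\newcommand{\cS}{\mathcal S}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{remark}[theorem]{Remark}

\title{A Kreiss matrix theorem for real and structured pseudospectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
By the Kreiss matrix theorem, the complex pseudospectra of an $n\times n$ matrix $A$ determine $\sup_{t\ge0}\|\e^{tA}\|_2$ up to the factor $\e n$. We prove that the real pseudospectra determine it up to a factor $Cn$, where $C$ is an absolute but nonexplicit constant, and likewise for matrix powers. Real perturbations of rank~1 suffice. The order $n$ is optimal. The result does not reduce to the classical theorem, because the complex Kreiss constant can itself exceed the real one by a factor of order $n$. For an arbitrary real-linear space of perturbations, we show that a Kreiss theorem for the exponential holds for all $A$ if and only if no nilpotent rank-1 matrix annihilates the space, and we determine the best constant up to a factor polynomial in $n$. The criterion is met by the real symmetric, Hamiltonian, Toeplitz and Hankel structures. It fails for every sparsity pattern that omits an off-diagonal entry.
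\end{abstract}

\begin{keywords}
Kreiss matrix theorem, real pseudospectrum, structured pseudospectrum, transient growth, rank-1 perturbation, rational function.
\end{keywords}

\begin{AMS}
15A18, 15A60, 30C10, 93D09
\end{AMS}

\section{Introduction}

\begin{quote}\small
Do the pseudospectra of a matrix determine its behavior?

\hfill A.~Greenbaum and L.~N.~Trefethen (1993), title of \cite{GT}

\medskip
But to what extent do the pseudospectra actually determine the norms of the powers?

\hfill T.~Ransford (2007), abstract of \cite{Ra07}
\end{quote}

\subsection{Pseudospectra and the Kreiss matrix theorem}
Let $\alpha(A)$ be the largest real part of an eigenvalue of $A\in\C^{n\times n}$. For a real-linear subspace $\cS\subset\C^{n\times n}$, the abscissa of the structured $\delta$-pseudospectrum is
$$
\alpha^\cS_\delta(A)=\max\{\alpha(A+\Delta):\ \Delta\in\cS,\ \|\Delta\|_F\le\delta\}.
$$
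We compare the {\em structured Kreiss constant} with the maximal transient growth,
$$
K^\cS(A)=\max\Bigl\{1,\ \sup_{\delta>0}\frac{\alpha^\cS_\delta(A)}{\delta}\Bigr\},
\qquad M(A)=\sup_{t\ge0}\|\e^{tA}\|_2 .
$$
Both may be infinite. We write $K^\C$ for $\cS=\C^{n\times n}$ and $K^\R$ for $\cS=\R^{n\times n}$. The theorem of Kreiss \cite{Kr59,Kr62}, with the constant obtained by LeVeque and Trefethen \cite{LT} and Spijker \cite{Sp}, reads (see \cite[Section~18]{TE})
\begin{equation}\label{kreiss}
K^\C(A)\le M(A)\le \e n\,K^\C(A).
\end{equation}
Its proof relies on the identity $K^\C(A)=\sup_{\Re\lambda>0}\Re\lambda\,\|(\lambda I-A)^{-1}\|_2$.

\subsection{Real pseudospectra}
Structured pseudospectra are the natural tool for robust asymptotic stability \cite{HP}, but they are not level sets of the resolvent norm. Trefethen and Embree \cite[p.~458]{TE} caution that they may therefore say little about the behavior of a matrix. Guglielmi and Lubich \cite{GL} start from this objection. To obtain transient bounds, they add an unstructured complex perturbation to the structured one and work with the resulting joint pseudospectrum. This leaves two questions open:
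\begin{itemize}
\item Are complex perturbations really needed to detect transient growth?
\item For which structures can the unstructured perturbation be dropped?
\end{itemize}
A familiar example suggests that they are needed. For $m\ge1$, the matrix
$$
A=\begin{pmatrix}-1&m^2\\-1&-1\end{pmatrix}
$$
has $M(A)$ of order $m$, although no real perturbation of norm less than 1 makes it unstable. However, adding 2 to its lower left entry produces the eigenvalue $m-1$. So $K^\R(A)\ge(m-1)/2$, and the growth is visible to real perturbations after all.

{\em We show that this is always so: with an absolute constant $C$,}
\begin{equation}\label{main}
K^\R(A)\le M(A)\le Cn\,K^\R(A)\qquad\text{\em for all } A\in\C^{n\times n}.
\end{equation}
Since $K^\R\le K^\C$, this strengthens \eqref{kreiss} apart from the value of the constant. Our proof uses a compactness argument and gives no numerical value for $C$.

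We also construct real matrices with $K^\C(A)\ge nK^\R(A)/130$ for every $n\ge4$. Hence the order $n$ in \eqref{main} is optimal, and \eqref{kreiss} combined with a comparison of the two Kreiss constants could give no better order than $n^2$. The point of \eqref{main} is that the two losses of order $n$ never multiply.

\subsection{General linear structures}
For $n\ge2$, the second question is decided by the number
\begin{equation}\label{gamma}
\gamma(\cS)=\min_{\substack{\|x\|=\|y\|=1\\ x^*y=0}}\ \max_{\substack{\Delta\in\cS\\ \|\Delta\|_F\le1}}|x^*\Delta y|\ \in[0,1],
\end{equation}
where $x,y\in\C^n$. It vanishes exactly when some nilpotent rank-1 matrix $N$ satisfies $\operatorname{trace}(N\Delta)=0$ for all $\Delta\in\cS$. We prove that the best constant $C_\cS$ for which $M(A)\le C_\cS K^\cS(A)$ holds for all $A\in\C^{n\times n}$ satisfies
\begin{equation}\label{main2}
\frac1{8\e\,\gamma(\cS)}\le C_\cS\le\frac{n^{C}}{\gamma(\cS)} .
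\end{equation}
If $\gamma(\cS)>0$, then the structured pseudospectra alone give two-sided bounds for the worst transient under structured perturbations. If $\gamma(\cS)=0$, they can miss even unbounded growth, and additional information such as that used in \cite{GL} is indispensable.

Earlier results on structured pseudospectra include formulas for the real stability radius \cite{Qiu} and the equality of structured and unstructured pseudospectra for some classes of complex structured matrices \cite{Ru}. Refinements of \eqref{kreiss} such as \cite{NN} impose structure on $A$ and keep the complex Kreiss constant. We know of no earlier Kreiss theorem in which only real perturbations are admitted.

\subsection{Outline}
In section~\ref{sec:real} we derive \eqref{main} and its analogue for powers from a theorem on rational functions that are bounded only where they take real values. Section~\ref{sec:lemmas} contains three lemmas from geometric function theory, which are used in section~\ref{sec:rational} to prove that theorem. In section~\ref{sec:compare} we compare $K^\R$ with $K^\C$. In section~\ref{sec:general} we prove \eqref{main2} and the robust transient bounds.

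The letter $C$ and the $O$-symbols stand for absolute constants unless stated otherwise, $\|\cdot\|$ is the Euclidean norm, and $\T$ is the unit circle.

\section{Transient bounds from real perturbations}\label{sec:real}
The following result is the core of the paper. Its proof is given in section~\ref{sec:rational}.

\begin{theorem}[Rational functions with bounded real values]\label{thm:rat}
Let $f(z)=\sum_{k\ge1}h_kz^{-k}$ be a rational function of degree at most $n$ without poles in $|z|>1$. Assume that
\begin{equation}\label{realvalues}
|f(z)|\log|z|\le K\qquad\text{whenever $|z|>1$ and $f(z)$ is real.}
\end{equation}
Then $|h_k|\le CnK$ for all $k\ge1$.
\end{theorem}

In terms of matrices, it says that a single real line of rank-1 perturbations controls the corresponding matrix element for all times. We denote the spectral radius by $\rho$.

\begin{theorem}[One rank-1 direction]\label{thm:one}
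Let $A\in\C^{n\times n}$, let $u,v\in\C^n$ be unit vectors, and let $K\ge1$.
\begin{itemize}
\item[(a)] If $\rho(A+\tau uv^*)\le\e^{K|\tau|}$ for all $\tau\in\R$, then $|v^*A^ku|\le CnK$ for all $k\ge0$.
\item[(b)] If $\alpha(A+\tau uv^*)\le K|\tau|$ for all $\tau\in\R$, then $|v^*\e^{tA}u|\le CnK$ for all $t\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Since $\rho(A)\le1$, the function $f(z)=v^*(zI-A)^{-1}u$ has no poles in $|z|>1$. Its coefficients are $h_{k+1}=v^*A^ku$. If $|z|>1$ and $f(z)=1/\tau$ with real $\tau$, then $z$ is an eigenvalue of $A+\tau uv^*$, and so $\log|z|\le K|\tau|$. This is \eqref{realvalues}.

(b) Let $\eta>0$, $0<h\le\eta/(\|A\|_2+\eta)^2$, and $B=I+h(A-\eta I)$. The eigenvalues of $B+\tau uv^*$ are $z=1+h(\lambda-\eta)$, where $\lambda$ is an eigenvalue of $A+(\tau/h)uv^*$. For real $\tau$ we obtain
$$
|z|^2\le1+2K|\tau|-2h\eta+2h^2(\|A\|_2+\eta)^2+2\tau^2\le1+2K|\tau|+2\tau^2\le\e^{2K|\tau|}.
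$$
By (a), $|v^*B^ku|\le CnK$. We take $h=t/k$ and let first $k\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{theorem}[Kreiss matrix theorem for real pseudospectra]\label{thm:real}
Every $A\in\C^{n\times n}$ satisfies \eqref{main}. Likewise,
$$
K_d^\R(A)\le\sup_{k\ge0}\|A^k\|_2\le Cn\,K_d^\R(A),
$$
where $K_d^\R(A)$ is the smallest $K\in[1,\infty]$ such that $\rho(A+\Delta)\le1+K\|\Delta\|_F$ for all real $\Delta$. Both statements remain true if only real $\Delta$ of rank at most 1 are admitted.
\end{theorem}

\begin{proof}
The lower bounds follow from the classical ones for complex perturbations \cite[Section~18]{TE}. For the upper bounds we apply Theorem~\ref{thm:one} to all real unit vectors $u,v$ and use $\|X\|_2\le\|\Re X\|_2+\|\Im X\|_2\le2\max_{u,v}|v^TXu|$.
\end{proof}

\section{Branches of the inverse function}\label{sec:lemmas}
The function $g$ of this section will be a rescaled logarithm of a branch of $f^{-1}$. We assume $\ell\ge\ell_0$ with a sufficiently large absolute constant $\ell_0$, and we set
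$$
V_\ell=\{w:\ |\Re w|<\ell\},\qquad Q_\ell=\{w\in V_\ell:\ |\Im w|<2\pi\}.
$$
Periodic means $2\pi\iu$-periodic. On its domain, $g$ is required to satisfy
\begin{equation}\label{g}
\Re g(w)\le\e^{\Re w}\ \text{ if }\Im w\in\pi\mathbb Z,\qquad\quad \Re g(w)>0\ \text{ if } w\in\R .
\end{equation}

We use the following classical facts \cite[Chapters 1 and 2]{Du}. A univalent function $G$ on the unit disk satisfies $|G''(0)|\le4|G'(0)|$ and $|G(\zeta)-G(0)|\le|G'(0)|\,|\zeta|/(1-|\zeta|)^2$, and its image contains the disk of radius $|G'(0)|/4$ about $G(0)$. On a simply connected bounded domain containing 0, the univalent functions with $G(0)=0$ and $|G'(0)|=1$ form a compact family.

\begin{lemma}[Branches that do not close up]\label{lem:open}
If $g$ is univalent on $Q_\ell$ and satisfies \eqref{g}, then $\Re g(0)\le C\e^{-\ell/3}$.
\end{lemma}

\begin{proof}
Let $s=2\pi-\ell$. We first show that $|g'(s)|\le C\e^s$. Otherwise there are $g_j$ and $\ell_j$ with $|g_j'(s_j)|\,\e^{-s_j}\to\infty$. A subsequence of the functions
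$$
G_j(w)=\frac{g_j(s_j+w)-g_j(s_j)}{|g_j'(s_j)|}
$$
converges to a univalent function $G$ on $Q_1$. By \eqref{g}, $\Re G=0$ on $(-1,1)$ and $\Re G(\pm\iu\pi)\le0$. Schwarz reflection gives $G(-\iu\pi)=-\overline{G(\iu\pi)}$. Hence both real parts vanish and $G(-\iu\pi)=G(\iu\pi)$, which contradicts univalence.

Now let $\psi$ map the unit disk conformally onto $Q_\ell$, with $\psi(0)=s$ and $\psi(\zeta)=0$. Then $|\psi'(0)|\le8\pi$. Each point of $[s,0]$ is the center of a disk of radius $2\pi$ in $Q_\ell$, and so the Schwarz lemma yields $\operatorname{artanh}|\zeta|\le|s|/(2\pi)$. Since $4|\zeta|/(1-|\zeta|)^2\le\exp(4\operatorname{artanh}|\zeta|)$, the growth bound for $g\circ\psi$ gives
$$
\Re g(0)\le\e^s+2\pi|g'(s)|\,\e^{2|s|/\pi}\le C\e^{-(1-2/\pi)\ell}.
$$
Finally, $1-2/\pi>1/3$.
\end{proof}

\begin{lemma}[Periodic functions omitting two values]\label{lem:omit}
Let $\Psi$ be holomorphic and periodic on $V_\ell$ and omit the values $\pm3$. If $|\Psi(\iu\theta_1)|\le2$ for some real $\theta_1$, then $|\Psi(\iu\theta)-\Psi(\iu\theta_1)|\le C\e^{-\ell}$ for all real $\theta$.
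\end{lemma}

\begin{proof}
Let $P$ be a fixed holomorphic covering of $\C\setminus\{\pm3\}$ by the unit disk, and let $D$ be a compact lift of the closed disk of radius 2 about 0. There is $\kappa>0$ such that $P$ is injective, with $|P'|\le C$, on every disk of radius $\kappa$ centered in $D$.

We lift $\Psi=P\circ\varphi$ on $V_\ell$ with $\varphi(\iu\theta_1)\in D$. Since $|\varphi|<1$, Cauchy's estimate gives $|\varphi'(\iu\theta)|\le1/\ell$. For $\ell>2\pi/\kappa$, the points $\varphi(\iu\theta)$ with $|\theta-\theta_1|\le2\pi$ thus lie in one of these disks. It follows that $\varphi(\iu\theta_1+2\pi\iu)=\varphi(\iu\theta_1)$, and $\varphi$ is periodic by uniqueness of lifts. So $\varphi(w)=\sum_{k\in\mathbb Z}\varphi_k\e^{kw}$ with $|\varphi_k|\le\e^{-|k|\ell}$, which gives the result.
\end{proof}

For periodic $g$, the value $\Re g(0)$ need not be small, as $g(w)=\e^w$ shows. It is then matched by contributions from the points where the curve $g(\iu\R)$ crosses the imaginary axis.

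\begin{lemma}[Branches that close up]\label{lem:closed}
Let $g$ be holomorphic and periodic on $V_\ell$, injective modulo $2\pi\iu$, and satisfy \eqref{g}. Write $\xi(\theta)=\Re g(\iu\theta)$. Let $\Psi$ be holomorphic and periodic on $V_\ell$, either constant or omitting $\pm3$, and assume
$$
\Psi(\iu\theta)=g'(\iu\theta)\sin\theta\qquad\text{whenever }\xi(\theta)=0 .
$$
Then
$$
2\xi(0)+2\max\{\xi(\pi),0\}\le\sum_{\theta\in[0,2\pi),\ \xi(\theta)=0}|\Psi(\iu\theta)|+C\e^{-\ell/6}.
$$
\end{lemma}

\begin{proof}
Let $\eta=\e^{-\ell/6}$. Since $g$ is univalent on all disks of radius 1 in $V_\ell$, the periodic function $g''/g'$ is bounded by 4 for $|\Re w|\le\ell-1$. Its Fourier expansion shows that
$$
g''(w)/g'(w)=\sigma+O(\e^{|\Re w|-\ell})\qquad\text{for }|\Re w|\le\ell/2 ,
$$
where $\sigma$ is its mean over a period. This mean is the rotation index of the simple closed regular curve $\theta\mapsto g(\iu\theta)$, so that $\sigma=\pm1$. With $c=\sigma g'(0)$ and $p=g(0)-c$, integration gives
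\begin{equation}\label{circle}
g'(w)=\sigma c\,\e^{\sigma w}\bigl(1+O(\e^{|\Re w|-\ell})\bigr),\qquad
g(w)=p+c\,\e^{\sigma w}+O(|c|\,\e^{2|\Re w|-\ell}).
\end{equation}
At $s=-\ell/3$ and at $s=1-\ell/3$, \eqref{g} and \eqref{circle} yield $\Re p+\e^{\sigma s}\Re c=O((1+|c|)\eta^2)$. Eliminating $\Re c$ from these two relations, we find
$$
\Re p=O\bigl((1+|c|)\eta^2\bigr).
$$
If $|c|\le\eta$, then $\xi=O(\eta)$ and we are done.

Let now $|c|>\eta$, so that $\Re p=O(\eta|c|)$. Then $\xi(\theta)$ differs from $\Re(c\,\e^{\iu\sigma\theta})$ by $O(\eta|c|)$, and so does its derivative from the derivative of that function. Hence $\xi$ has exactly two zeros modulo $2\pi$, which we can label such that $|\theta_1|\le2$ and $|\theta_2-\pi|\le2$. At these zeros, $c\,\e^{\iu\sigma\theta_j}$ has real part $O(\eta|c|)$. With suitable signs in $\beta_j=\pm|c|$, we therefore have
$$
g'(\iu\theta_j)=\iu\beta_j(1+O(\eta)),\qquad \xi'(\theta)=-\beta_j\cos(\theta-\theta_j)+O(\eta|c|).
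$$
We integrate from $\theta_1$ to $0$ and from $\theta_2$ to $\pi$, and use $|\theta|\le C|\sin\theta|$ for $|\theta|\le2$. This gives
$$
\xi(0)=\beta_1\sin\theta_1\,(1+O(\eta)),\qquad \xi(\pi)=-\beta_2\sin\theta_2\,(1+O(\eta)),
$$
and hence
$$
\Psi(\iu\theta_1)=\iu\,\xi(0)(1+O(\eta)),\qquad \Psi(\iu\theta_2)=-\iu\,\xi(\pi)(1+O(\eta)).
$$
Since $0<\xi(0)\le1$, we have $|\Psi(\iu\theta_1)|\le2$. By Lemma~\ref{lem:omit}, or because $\Psi$ is constant, $\Psi(\iu\theta_2)=\Psi(\iu\theta_1)+O(\eta)$. Consequently $\xi(\pi)=-\xi(0)+O(\eta)$, and both values $|\Psi(\iu\theta_j)|$ equal $\xi(0)+O(\eta)$. The stated inequality follows.
\end{proof}

\section{Rational functions with bounded real values}\label{sec:rational}

\subsection{An integral identity and its truncation}
In this subsection $f\ne0$ is a rational function of degree at most $n$, without poles in $|z|\ge1$ and with $f(\infty)=0$. We assume
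\begin{equation}\label{mu}
\mu(z):=|f(z)|\log|z|\le1\quad\text{ on }\quad\Gamma=\{z:\ |z|>1,\ f(z)\in\R\setminus\{0\}\}.
\end{equation}
The function $|\Im f|$ is subharmonic outside the unit disk and vanishes at $\infty$. Its distributional Laplacian there is the measure $2|df|$ on $\Gamma$. The Poisson--Jensen formula at $\infty$ (see \cite[Section~4.5]{Ra95}) therefore reads
\begin{equation}\label{green}
\int_\T|\Im f|\,|dz|=2\int_\Gamma\log|z|\,|df| .
\end{equation}
Identities of this kind are basic in the study of logarithmic potentials that are bounded on the real axis; see \cite{MOS}.

By \eqref{mu}, each dyadic range of $|f|$ contributes $O(n)$ to the right-hand side of \eqref{green}, but the number of relevant ranges is not bounded in terms of $n$. The next result shows that the contribution of the values $|f|<b$ to the right-hand side exceeds their contribution to the left-hand side by at most $Cn$ in total. That the degree limits the number of effective scales is an idea going back to Newman \cite{Ne}.

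\begin{proposition}[Truncated inequality]\label{prop:key}
For every $b>0$,
$$
2\int_{\Gamma\cap\{|f|<b\}}\log|z|\,|df|\le\int_{\T\cap\{|f|<b\}}|\Im f|\,|dz|+Cn .
$$
\end{proposition}

\begin{proof}
(i) {\em Exceptional points.} Let $f^\#(z)=\overline{f(1/\bar z)}$, which equals $\bar f$ on $\T$. The poles of $f$ and $f^\#$ lie on opposite sides of $\T$. So $f-f^\#$ is nonconstant of degree at most $2n$, and $\Im f$ takes each value at most $2n$ times on $\T$. The rational function
$$
R(z)=\frac{f(z)-f^\#(z)}{2\iu}\cdot\frac{f(z)}{zf'(z)}
$$
has degree at most $4n$, and $|R|=|\Im f|\,|f/f'|$ on $\T$.

Let $\Omega=\{z\in\C:\ f(z)\ne0,\infty\}$. Let $Z$ consist of those points of $\Omega$ that belong to one of the following sets:
\begin{itemize}
\item the origin and the critical points of $f$;
\item the points of $\T$ at which $f$ is real;
\item the points at which $R\in\{3,-3,\infty\}$, provided that $R$ is nonconstant.
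\end{itemize}
If $m(\zeta)$ denotes the local degree of $f$ at $\zeta$, then $\sum_{\zeta\in Z}m(\zeta)\le19n$.

(ii) {\em Depth.} For $z_0\in\Gamma\setminus Z$ let $z(w)$ be the local solution of
$$
f(z(w))=f(z_0)\,\e^{-w},\qquad z(0)=z_0 .
$$
The depth $d(z_0)\in(0,\infty]$ is the radius of the largest disk about 0 on which $z(w)$ is holomorphic with values in $\Omega\setminus Z$. We claim that
\begin{equation}\label{depth}
\int_\Gamma\e^{-d(z)/12}\,\Bigl|\frac{df}{f}\Bigr|\le Cn .
\end{equation}

Let $L\ge1$ and $d(z_0)<L$. The map $f:\Omega\to\C\setminus\{0\}$ is proper, so $z(w)$ has a limit in $\Omega$ along every radius of the maximal disk. One of these limits is a point $\zeta\in Z$, since otherwise the disk could be enlarged. Thus $z_0$ is the end point of a path that starts at $\zeta$, avoids $Z$ afterwards, and is mapped by $\log f$ to a straight segment of length less than $L$. A given segment has at most $m(\zeta)$ such lifts from $\zeta$.

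Since $f(z_0)$ is real, the segment ends on one of the lines $\R+\iu\pi k$, $k\in\mathbb Z$. Inside a disk of radius $L$, these lines have total length at most $CL^2$. Hence $\{z\in\Gamma:\ d(z)<L\}$ has length at most $CnL^2$ with respect to $|df/f|$. Summing over $L=1,2,\dots$ gives \eqref{depth}.

(iii) {\em Points of large depth.} Let $d(z_0)\ge2\ell_0$ and $\ell=d(z_0)/2$. (If the depth is infinite, we take $\ell$ arbitrarily large.) The maximal disk contains $Q_\ell$, and $z(w)\ne0$ there. So we can define
$$
g(w)=|f(z_0)|\log z(w),\qquad \Psi(w)=\operatorname{sign}(f(z_0))\,R(z(w)).
$$
Then $\Re g(w)=\e^{\Re w}|f(z(w))|\log|z(w)|$. Together with \eqref{mu}, this gives the first part of \eqref{g}. For real $w$, the point $z(w)$ cannot reach $\T$, because $f(z(w))$ is real and $Z$ is avoided. This gives the second part.

If $g$ is injective on $Q_\ell$, then Lemma~\ref{lem:open} yields
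\begin{equation}\label{small}
\mu(z_0)\le C\e^{-d(z_0)/12}.
\end{equation}
Note that \eqref{small} also holds, trivially, if $d(z_0)<2\ell_0$.

Otherwise $g(w_1)=g(w_2)$ at two distinct points of $Q_\ell$. Then $z(w_1)=z(w_2)$, and so $w_2-w_1=\pm2\pi\iu$. As $f$ is locally injective on $\Omega\setminus Z$, the identity theorem shows that $z$ and $g$ extend periodically to $V_\ell$, and $g$ is injective modulo $2\pi\iu$. The curve $\Lambda=z(\iu\R)$ is a connected component of the level set $\{|f|=|f(z_0)|\}$. The only points of $\Lambda$ at which $f$ is real are $z(0)$ and $z(\iu\pi)$.

Differentiating the equation for $z(w)$ gives $f/(zf')=-(\log z)'$. Moreover, $\Im f(z(\iu\theta))=-f(z_0)\sin\theta$. Hence $\Psi(\iu\theta)=g'(\iu\theta)\sin\theta$ whenever $z(\iu\theta)\in\T$, that is, whenever $\Re g(\iu\theta)=0$. By the choice of $Z$, the function $\Psi$ is holomorphic and either is constant or omits $\pm3$. Lemma~\ref{lem:closed} now gives
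\begin{equation}\label{loop}
2\sum_{z\in\Lambda\cap\Gamma}\mu(z)\le\sum_{z\in\Lambda\cap\T}|R(z)|+C\e^{-d(z_0)/12}.
\end{equation}

(iv) {\em Summation.} Fix a level $r>0$. We exclude the finitely many levels that meet $Z$ or contain all of $\T$. Every point of $\Gamma\cap\{|f|=r\}$ satisfies \eqref{small} or lies on a component $\Lambda$ for which \eqref{loop} holds with some $z_0\in\Lambda\cap\Gamma$. Different components are disjoint, and so
$$
2\sum_{z\in\Gamma,\ |f(z)|=r}\mu(z)\le\sum_{z\in\T,\ |f(z)|=r}|R(z)|+C\sum_{z\in\Gamma,\ |f(z)|=r}\e^{-d(z)/12}.
$$
We integrate over $0<r<b$ with respect to $dr/r$. On $\Gamma$ we have $dr/r=|df/f|$, so the left-hand side becomes that of the proposition. On $\T$ we have $|R|\,|d\log|f||\le|R|\,|f'/f|\,|dz|=|\Im f|\,|dz|$. The last term is bounded by \eqref{depth}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rat}}
We may assume $f\ne0$ and $K=1$. Fix $k\ge1$. The function $F(z)=f(\e^{1/k}z)$ satisfies the assumptions of the previous subsection. On its curve $\Gamma$ we even have $|F(z)|\,(1/k+\log|z|)\le1$, and hence $|F|<k$. Combining \eqref{green} with Proposition~\ref{prop:key} for $b=k$, we obtain
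\begin{equation}\label{tail}
\int_{\T\cap\{|F|\ge k\}}|\Im F|\,|dz|\le Cn .
\end{equation}
Let $\phi(\theta)=\Im F(\e^{\iu\theta})$, and let $\phi_0$ be $\phi$ truncated to the range $[-k,k]$. By \eqref{tail}, $\phi-\phi_0$ has $L^1$-norm at most $Cn$ over a period.

We treat $\phi_0$ by the method of \cite{LT,Sp}. Since $\phi$ takes each value at most $2n$ times, the total variation of $\phi_0$ is at most $4nk$. Integration by parts then bounds $|\int_0^{2\pi}\phi_0(\theta)\e^{\iu k\theta}d\theta|$ by $4n$. Altogether,
$$
|h_k|=\frac{\e}{\pi}\,\Bigl|\int_0^{2\pi}\phi(\theta)\,\e^{\iu k\theta}\,d\theta\Bigr|\le\frac\e\pi\,(4n+Cn),
$$
which completes the proof.

\section{Real versus complex Kreiss constants}\label{sec:compare}
The gap between the two constants can be of the largest order that \eqref{kreiss} and \eqref{main} allow.

\begin{theorem}[Optimality of the order $n$]\label{thm:sharp}
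For every $n\ge4$ there is $A\in\R^{n\times n}$ with $\alpha(A)<0$ and
$$
M(A)\ge K^\C(A)\ge\frac n{130}\,K^\R(A).
$$
\end{theorem}

\begin{proof}
(i) Let $m=\lfloor n/2\rfloor-1\ge n/5$ and
$$
\varphi(s)=\frac{\iu\,\psi(s)}{s},\qquad\psi(s)=\sum_{j=1}^m\frac{2^j}{s+2^j}.
$$
Then $|\varphi(2)|\ge m/4$, and $|\varphi(s)|\le2^{m+1}/|s|^2$ for $\Re s>0$. If $\Re s>0$ and $\varphi(s)$ is real, then $\Im\psi(s)=-\varphi(s)\Re s$. With $y=\Im s$ we thus have
\begin{equation}\label{four}
\Re s\,|\varphi(s)|=|\Im\psi(s)|\le\sum_{j}\min\{2^j/|y|,\,|y|/2^j\}\le4 .
\end{equation}
The function $f(\lambda)=\varphi(\lambda+1-\iu\omega)-\varphi(\lambda+1+\iu\omega)$ has real coefficients and degree at most $n$. Its poles lie in $\Re\lambda\le-1$. For large $\omega$ we have $|f(1+\iu\omega)|\ge m/5$ and
\begin{equation}\label{five}
\Re\lambda\,|f(\lambda)|\le5\qquad\text{whenever $\Re\lambda>0$ and $f(\lambda)$ is real.}
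\end{equation}
Indeed, suppose that \eqref{five} fails at points $\lambda_\omega$ for a sequence $\omega\to\infty$. By symmetry we may take $\Im\lambda_\omega\ge0$. Then the second term of $f(\lambda_\omega)$ tends to zero, even after multiplication by $\Re\lambda_\omega$. The decay of $\varphi$ forces $\lambda_\omega+1-\iu\omega$ to stay bounded, and any accumulation point violates \eqref{four}.

(ii) We fix such an $\omega$ and take a real realization $cf(\lambda)=v^T(\lambda I-A_0)^{-1}u$ of order $n$, with $\alpha(A_0)<0$, unit vectors $u,v$, and a constant $c>0$. Since $f$ decays quadratically at infinity, $v^Tu=0$. By \eqref{five}, $\alpha(A_0+\tau uv^T)\le5c|\tau|$ for all real $\tau$. To isolate this one matrix element we use a scaling that also appears in \cite{LZ}:
$$
A_\kappa=TA_0T^{-1},\qquad T=I+(\kappa^{1/2}-1)\,vv^T+(\kappa^{-1/2}-1)\,uu^T .
$$
Then $v^T(\lambda I-A_\kappa)^{-1}u=\kappa cf(\lambda)$, and so $K^\C(A_\kappa)\ge\kappa cm/5$.

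Consider any sequence $\kappa\to\infty$ with real $\Delta=\Delta_\kappa\ne0$. Put $r=\kappa\|\Delta\|_F$ and $E=T^{-1}\Delta T/r$, so that
$$
\frac{\alpha(A_\kappa+\Delta)}{\kappa\|\Delta\|_F}=\frac{\alpha(A_0+rE)}{r},\qquad E=\frac{u^T\Delta v}{\|\Delta\|_F}\,uv^T+O(\kappa^{-1/2}).
$$
Along a subsequence, $E\to\tau uv^T$ with $\tau\in[-1,1]$, and $r\to r_\infty\in[0,\infty]$. If $r_\infty=0$, the quotient is eventually negative. If $r_\infty=\infty$, it tends to $\alpha(\tau uv^T)=0$. Otherwise its limit is at most $5c$. Hence $\limsup_{\kappa\to\infty}K^\R(A_\kappa)/\kappa\le5c$, and $K^\C(A_\kappa)\ge(m/26)\,K^\R(A_\kappa)$ for large $\kappa$.
\end{proof}

For real matrices there is also an elementary comparison that does not involve the dimension. It shows that a family of real matrices of arbitrary sizes has bounded complex Kreiss constants if and only if it has bounded real ones.

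\begin{proposition}[Dimension-free comparison]
If $A$ is real, then $K^\C(A)\le3K^\R(A)^2$.
\end{proposition}

\begin{proof}
Let $K=K^\R(A)<\infty$. Let $\lambda=x+\iu\omega$ with $x>0$ and, without loss of generality, $\omega\ge0$. Let $\eps$ be the smallest singular value of $A-\lambda I$. A scalar multiple of the right singular vector has the form $a+\iu b$ with real orthogonal vectors, $\|a\|=1$ and $s=\|b\|\le1$. Its residual $r=r_1+\iu r_2=(A-\lambda I)(a+\iu b)$ has norm at most $\sqrt2\,\eps$.

If $2Ks>1$, we use $\Delta=-r_1a^T-r_2b^T/s^2$. Then $\lambda$ is an eigenvalue of $A+\Delta$, and so $x\le K\|r\|/s\le3K^2\eps$.

If $2Ks\le1$, we use the identity $(A-(x+\omega)I)(a+b)=r_1+r_2-2\omega b$. It shows that $x+\omega$ is an eigenvalue after a real perturbation of norm at most $2\eps+2\omega s$. So $x+\omega\le2K\eps+\omega$. In both cases $x/\eps\le3K^2$.
\end{proof}

\section{General linear structures}\label{sec:general}
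Throughout this section $n\ge2$. A structure need not contain matrices of rank~1, so we need a different way to pass from real to complex parameters.

\subsection{From a real line of perturbations to a complex one}
The following lemma combines the maximum principle, which loses a logarithm, with semialgebraic geometry, which removes it. The same pattern is familiar from the theory of hyperbolic polynomials \cite[Section~12.3]{Ho}.

\begin{lemma}[Complexification]\label{lem:complex}
Let $B,E\in\C^{n\times n}$ with $\|E\|_2\le1$. If $\alpha(B+\tau E)\le|\tau|$ for all real $\tau$, then $\alpha(B+\iu E)\le n^C$.
\end{lemma}

\begin{proof}
The function $a(\tau)=\alpha(B+\tau E)=\log\rho(\e^{B+\tau E})$ is continuous on $\C$, and it is subharmonic by Vesentini's theorem that $\log\rho$ of a holomorphic matrix function is subharmonic \cite[Section~6.4]{Ra95}. We may assume $\mu_0:=a(\iu)-2>0$. For $0\le\mu\le\mu_0$ let
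$$
r(\mu)=\max\{|\tau|:\ \Im\tau\ge0,\ a(\tau)\ge2|\tau|+\mu\Im\tau\}.
$$
The maximum exists because $a(\tau)\le\|B\|_2+|\tau|$, and $r(\mu)\ge1$.

(i) Let $T=r(\mu)$. By continuity, $a(\tau)\le2T+\mu\Im\tau$ on the upper half-circle of radius $T$. In polar coordinates $\tau=t\e^{\iu\theta}$, the function
$$
H(\tau)=\frac{4t}\pi\Bigl(\sin\theta\,\log\frac Tt+\Bigl(\frac\pi2-\theta\Bigr)\cos\theta\Bigr)+2t\sin\theta
$$
is harmonic in the upper half-disk and continuous up to the boundary. It equals $2|\tau|$ on the diameter. On the arc it is at least $2T$, since $\tan(\beta/2)\le2\beta/\pi$ for $0\le\beta\le\pi/2$. The maximum principle gives
$$
a(\tau)\le H(\tau)+\mu\Im\tau\le2|\tau|+\Bigl(\mu+2+\frac4\pi\log\frac T{|\tau|}\Bigr)\Im\tau .
$$
We insert a point $\tau$ at which $r(\mu+4)$ is attained. It is nonreal by the hypothesis, and so
\begin{equation}\label{decay}
\log r(\mu)-\log r(\mu+4)\ge\pi/2>1\qquad\text{for }0\le\mu\le\mu_0-4 .
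\end{equation}

(ii) The graph of $r$ is described by a first-order formula over $\R$ with an absolutely bounded number of variables and of polynomials, all of degree at most $n$. Quantifier elimination \cite[Theorem~14.16]{BPR} turns such a formula into an equivalent quantifier-free one with at most $n^C$ polynomials of degree at most $n^C$. The graph has empty interior. It therefore lies in the zero set of the product of the nonzero polynomials among them. This is a polynomial $\sum_kq_k(\mu)r^k\not\equiv0$ of total degree $D\le n^C$, with a new $C$.

The nonzero $q_k$ have fewer than $(D+1)^2$ complex roots altogether. So $[0,\mu_0]$ contains an interval $J$ of length $|J|=\mu_0/(3(D+1)^2)$ whose distance from all these roots is at least $|J|$. On $J$, each $\log|q_k|$ varies by at most $D\log2$.

For $\mu\in J$, the moduli of the two largest terms in the vanishing sum $\sum_kq_k(\mu)r(\mu)^k$ differ by a factor of at most $D$. This confines $\log r(\mu)$ to an interval of length $4D$ that depends only on the indices of these two terms. On the other hand, \eqref{decay} provides at least $|J|/4$ values of $\log r$ on $J$ at mutual distances greater than 1. Hence $|J|/4\le(D+1)^2(4D+1)$, and so $\mu_0\le48(D+1)^5$.
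\end{proof}

\subsection{Structures that admit a Kreiss theorem}

\begin{theorem}[Characterization]\label{thm:class}
Let $\cS$ be a real-linear subspace of $\C^{n\times n}$, and let $\gamma=\gamma(\cS)$ be given by \eqref{gamma}.
\begin{itemize}
\item[(a)] If $\gamma>0$, then $K^\cS(A)\le M(A)\le n^C\gamma^{-1}K^\cS(A)$ for all $A\in\C^{n\times n}$.
\item[(b)] There is $A\in\C^{n\times n}$ with $K^\cS(A)\le8$ and $M(A)\ge1/(\e\gamma)$, where $M(A)=\infty$ if $\gamma=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The lower bound follows from \eqref{kreiss}. Let $K=K^\cS(A)<\infty$, so that $\alpha(A)\le0$. Let $\Re\lambda>0$, let $\eps>0$ be the smallest singular value of $\lambda I-A$, and let $(\lambda I-A)y=r$ with $\|y\|=1$ and $\|r\|=\eps$. Consider the compact convex set
$$
\{(I-yy^*)(\Delta_1+\iu\Delta_2)y:\ \Delta_j\in\cS,\ \|\Delta_j\|_F\le1\}\subset y^\perp .
$$
By \eqref{gamma}, its support function is at least $\gamma$ in every unit direction of $y^\perp$. It thus contains the ball of radius $\gamma$ in $y^\perp$. Hence there are $\Delta_1,\Delta_2\in\cS$ of norm at most $\eps/\gamma$, and $\zeta\in\C$ with $|\zeta|\le3\eps/\gamma$, such that $(\Delta_1+\iu\Delta_2)y=r-\zeta y$. This means that $\lambda-\zeta$ is an eigenvalue of $A+\Delta_1+\iu\Delta_2$.

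With $a=K\eps/\gamma$ we have $\alpha(A+\Delta_1+\tau\Delta_2)\le a(1+|\tau|)$ for real $\tau$. Lemma~\ref{lem:complex} applies to $B=(A+\Delta_1)/a-I$ and $E=\Delta_2/a$ and gives $\Re\lambda\le(n^C+4)a$. So $K^\C(A)\le(n^C+4)K/\gamma$, and \eqref{kreiss} completes the proof.

(b) Let $x,y$ attain the minimum in \eqref{gamma}, let $P=I-xx^*-yy^*$, and put
$$
A_0=yx^*-P,\qquad A=A_0-\gamma I .
$$
Then $y^*\e^{tA}x=t\e^{-\gamma t}$, which gives the bound for $M(A)$.

Let $\Delta\in\cS$ with $\|\Delta\|_F\le\delta$ and $\delta>0$. Suppose that $A_0+\Delta$ has an eigenvalue $\lambda$ with $\Re\lambda\ge4\sqrt{\delta^2+\gamma\delta}$. We write a unit eigenvector as $w=\xi x+\eta y+w'$ with $w'=Pw$. Then
$$
(\lambda+1)w'=P\Delta w,\qquad\lambda\xi=x^*\Delta w,\qquad\lambda\eta=\xi+y^*\Delta w .
$$
The first equation gives $\|w'\|\le\min\{\delta,1/4\}$. The second gives $|\xi|\le1/4$. Since $|x^*\Delta y|\le\gamma\delta$, it also gives $(|\lambda|-\delta)|\xi|\le\delta^2+\gamma\delta$, and hence $|\xi|\le|\lambda|/12$. The third equation now yields $|\eta|\le1/3$, in contradiction to $\|w\|=1$. Therefore $\alpha(A_0+\Delta)\le4\sqrt{\delta^2+\gamma\delta}\le8\delta+\gamma$, that is, $K^\cS(A)\le8$.
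\end{proof}

The condition $\gamma(\cS)>0$ holds in particular if the complex span of $\cS$ is transitive, that is, has no rank-1 annihilator at all \cite{DMR}. We give some examples.
\begin{itemize}
\item For real symmetric matrices, $\gamma\ge1/2$, because the symmetric part of $\bar xy^T$ has Frobenius norm at least $1/\sqrt2$. The same bound follows for real Hamiltonian matrices, which are a fixed orthogonal matrix times the symmetric ones.
\item For real Toeplitz matrices, $x^*\Delta y=0$ for all $\Delta$ would mean that the product of $\sum_j\bar x_jz^{-j}$ and $\sum_jy_jz^j$ vanishes identically. So $\gamma>0$, although $\gamma$ depends on $n$ and may be small. Hankel matrices are analogous.
\item If a sparsity pattern omits a position $(i,j)$ with $i\ne j$, then the coordinate vectors $x=e_i$ and $y=e_j$ show that $\gamma=0$.
\end{itemize}

\subsection{Robust transient bounds}
We return to the problem of \cite{GL}, in which the matrix is known only up to a structured perturbation of size $\delta\ge0$. Let
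$$
M^\cS_\delta(A)=\sup_{\Delta\in\cS,\ \|\Delta\|_F\le\delta}M(A+\Delta),\qquad
K^\cS_\delta(A)=\max\Bigl\{1,\ \sup_{\eps>0}\frac{\alpha^\cS_{\delta+\eps}(A)}{\eps}\Bigr\}.
$$
The second quantity involves structured perturbations only.

\begin{corollary}
Let $A\in\C^{n\times n}$ and $\delta\ge0$.
\begin{itemize}
\item[(a)] For $\cS=\R^{n\times n}$ we have $K^\cS_\delta(A)\le M^\cS_\delta(A)\le Cn\,K^\cS_\delta(A)$.
\item[(b)] If $\gamma(\cS)>0$, the same holds with $n^C/\gamma(\cS)$ in place of $Cn$.
\item[(c)] Let $\cS$ consist of the real or the complex matrices with a given sparsity pattern, and let $(i,j)$ belong to the pattern. Then $|(\e^{t(A+\Delta)})_{ji}|\le Cn\,K^\cS_\delta(A)$ for all $t\ge0$ and all $\Delta\in\cS$ with $\|\Delta\|_F\le\delta$.
\end{itemize}
\end{corollary}

\begin{proof}
The ball of radius $\delta+\eps$ in $\cS$ is the sum of the balls of radii $\delta$ and $\eps$. Hence $K^\cS_\delta(A)$ is the supremum of $K^\cS(A+\Delta)$ over $\Delta\in\cS$ with $\|\Delta\|_F\le\delta$. We now apply Theorems~\ref{thm:real}, \ref{thm:class} and \ref{thm:one}, respectively, to $A+\Delta$.
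\end{proof}

\begin{remark}\rm
Entries not covered by (c) can be unbounded even when $A$ itself has the sparsity pattern. Let $\cS$ be the tridiagonal $3\times3$ matrices and
$$
A=\begin{pmatrix}0&1&0\\0&-1&1\\0&0&0\end{pmatrix}.
$$
The eigenvalue 0 is defective, so $M(A)=\infty$. Suppose that $(A+\Delta)w=\lambda w$ with $\|w\|=1$, $\Delta\in\cS$, $\|\Delta\|_F\le\delta$ and $\Re\lambda\ge4\delta>0$. The three rows, read from the bottom, give $|w_3|\le|w_2|/3$, then $|w_2|\le\min\{3\delta/2,3/8\}$, and then $|w_1|\le5/8$. This is impossible for a unit vector, and hence $K^\cS(A)\le4$.
\end{remark}

\end{document}
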